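# Complete Causal Identification from Confounding Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete algorithms for identifying a causal effect require a causal graph. Iterative graph expansion replaces the graph by questions about confounding, but it searches only for adjustment sets. We show that a graph is not needed for any form of nonparametric identification covered by the do-calculus. For arbitrary sets of treatments and outcomes, we give a polynomial-time interactive procedure that decides whether the effect is identified and, if so, returns an identifying formula. The user is asked about confounding, about mediation of the treatments' effects, and about which variables affect the outcomes. The user is never asked whether one covariate causes another. The formula is valid in every graph consistent with the answers, even when these graphs have no common topological order. The result extends to combinations of observational and experimental data, and none of the three kinds of question can be dropped.

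*Keywords:* causal identification, background knowledge, confounding arc, district criterion, hedge, marginalization.

## 1. Introduction

Suppose we wish to learn the effect $p(y\mid \mathrm{do}(x))$ of treatments $X$ on outcomes $Y$ from observational data. When the causal graph is known, the algorithm that originates with Tian and Pearl (2002a) finds an identifying formula whenever one exists (Shpitser and Pearl, 2006; Huang and Valtorta, 2008). In applications, however, the causal relations among the covariates are rarely known.

Guo and Zhao (2023) showed that these relations need not be supplied for confounder adjustment. Their iterative graph expansion asks how the confounding between pairs of variables can be blocked, and it finds a sufficient adjustment set if there is one. Yet many effects with no such set are identified, for example by the front-door formula (Pearl, 1995) or the g-formula (Robins, 1986). The general identification algorithm repeatedly takes ancestral sets and factorizes along a topological order. It therefore appears to need exactly the knowledge that graph expansion avoids. We prove that this knowledge can be dispensed with.

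### 1.1. Overview of the identification procedure

The user answers three kinds of yes/no question.

- **(C) Confounding.** Do $a$ and $b$ have a common cause whose effects on them both bypass a given set of variables?
- **(M) Mediation.** Does the *treatment* $x$ affect $b$ other than through a given set of variables?
- **(O) Outcome.** Does $a$ affect an *outcome* other than through the treatments?

Question (C) is the one used in graph expansion. Question (O) is asked once per covariate. Question (M) is vacuous when there is a single treatment acting on a single outcome and all covariates are pre-treatment.

Our main result, Theorem 3, is that polynomially many such questions decide whether $p(y\mid\mathrm{do}(x))$ is identified and produce a formula when it is. Thus, for identifying the effect, these answers are as good as the whole graph.

The answers imply some directed edges, but they do not determine the graph. In Section 6, two graphs agree on every question although their union contains a directed cycle. One therefore cannot run the usual algorithm on a largest consistent graph, because there may be none.

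Other complete methods for partial knowledge take as input a partial ancestral graph (Jaber, Zhang and Bareinboim, 2019), a partially directed graph (Perković, 2020), or a graph on clusters of variables (Anand et al., 2023). Väänänen et al. (2026) start from a specified graph and find the edges whose expansion makes an effect identifiable. The work closest to ours is Guo and Zhao (2023), from which we take the relations behind (C) and (M) and the idea of growing a working set along confounding arcs. They raise the extension to several treatments and outcomes as an open problem. Question (O) resembles the knowledge used by the disjunctive cause criterion (VanderWeele and Shpitser, 2011).

### 1.2. Other contributions and organization of this paper

The proof replaces each use of directed edges in the classical algorithm. After the preliminaries in Section 2, we show in Section 3 that an *iterated* district criterion characterizes identifiability, which removes the need for ancestral sets. In Section 4, we recover the factor of every district with at least two vertices from (C) alone, which removes the need for a topological order. Section 5 combines the two and treats experimental data and the number of questions. Section 6 gives an example and Section 7 a discussion. Two proofs are deferred to the appendices.

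## 2. Preliminaries

### 2.1. Graphs and questions

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ observed variables. Two vertices are *siblings* if a bidirected edge joins them. A *district* is a maximal set connected by bidirected edges. We write $\mathrm{pa}(B)$ for the set of parents of vertices in $B$. A vertex is not its own ancestor or descendant. We write $\mathcal G[H]$ for the subgraph induced on $H$, and $\mathcal G(S)$ for the marginal graph (latent projection) on $S$.

A *confounding arc*, or simply an *arc*, is a path with no collider and with an arrowhead at both endpoints. Each of its interior vertices has a directed path along the arc to an endpoint. For distinct $a,b\notin I$, we write

- $\mathrm{arc}(a,b;I)$ if some arc between $a$ and $b$ has its interior in $I$;
- $\mathrm{dir}(a,b;I)$ if some directed path from $a$ to $b$ has its interior in $I$.

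Fix disjoint sets $X$ and $Y\ne\emptyset$. Let $\Lambda$ consist of $Y$ and its ancestors in $\mathcal G[V\setminus X]$, so that $\mathrm{pa}(\Lambda)\subseteq\Lambda\cup X$. Formally, (C) asks whether $\mathrm{arc}(a,b;I)$, (M) asks whether $\mathrm{dir}(x,b;I)$ for some specified $x\in X$, and (O) asks whether $a\in\Lambda$.

The siblings are given by $\mathrm{arc}(a,b;\emptyset)$. Both relations are increasing in $I$. When one holds, $|I|$ further questions find a minimal subset of $I$ for which it holds. This subset is exactly the interior of a path of the required kind.

We use two results of Guo and Zhao (2023, Lemma 2 and Theorem 2).

**(G1)** Suppose a walk between distinct $a,b\notin I$ has no collider, has arrowheads at both ends, and otherwise visits only $I$. Then $\mathrm{arc}(a,b;I)$.

**(G2)** For $\{a,b\}\cup I\subseteq S$, the relation $\mathrm{arc}(a,b;I)$ holds in $\mathcal G(S)$ if and only if $\mathrm{arc}(a,b;I\cup(V\setminus S))$ holds in $\mathcal G$. The same is true of $\mathrm{dir}$.

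A *minor* of $\mathcal G$ is a graph $\mathcal K=\mathcal G[V\setminus Z](S)$. Here $Z$ is *deleted* and $V\setminus(Z\cup S)$ is *marginalized*. Deleting one vertex commutes with marginalizing another, so a minor of a minor is a minor. By (G2), each question (C) or (M) about a minor is a single question of the same kind about $\mathcal G$.

### 2.2. Causal models

A causal model for $\mathcal G$ is a causal Bayesian network with hidden variables whose latent projection on $V$ is a subgraph of $\mathcal G$. The observed variables have finite state spaces and a strictly positive distribution $p$. An effect is *identified* if any two models for $\mathcal G$ with the same $p$ agree on it. A *formula* is a finite sequence of sums, products and ratios, starting from $p$.

The *factor* of $S\subseteq V$ is $Q[S]=p(v_S\mid\mathrm{do}(v_{V\setminus S}))$. It is positive, and it has the following standard properties (Tian and Pearl, 2002b).

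**(F1)** $Q[S]$ is the product of $Q[D]$ over the districts $D$ of $\mathcal G[S]$.

**(F2)** $Q[S]$ depends only on the values of $S\cup\mathrm{pa}(S)$.

**(F3)** If $S'\subseteq S$ and $S'$ has no parent in $S\setminus S'$, then $Q[S']=\sum_{S\setminus S'}Q[S]$.

In particular,
$$p(y\mid\mathrm{do}(x))=\sum_{\Lambda\setminus Y}Q[\Lambda].\tag{1}$$

For each value $z$, intervening on $Z$ and hiding the marginalized variables gives a causal model for the minor $\mathcal K$. Its observed distribution is $p_{\mathcal K}=p(v_S\mid\mathrm{do}(z))$, and we denote its factors by $Q_{\mathcal K}$.

**Lemma 1.** *Let $B$ be a union of districts. Suppose $M$ contains $\mathrm{pa}(B)\setminus B$ but no member or descendant of $B$. Then $Q[B]=p(v_B\mid v_M)$.*

*Proof.* Let $A\supseteq M$ be the set of vertices that are neither members nor descendants of $B$. Both $A$ and $A\cup B$ contain their parents. By (F1) and (F3), $p(v_B\mid v_A)=Q[B]$. By (F2), this depends on $v_A$ only through $v_M$. ∎

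### 2.3. Hedges

**Definition 1.** A *hedge* for a nonempty set $B$ is a set $F\supsetneq B$ such that every vertex of $F\setminus B$ has a child in $F$ and is joined to $B$ by a bidirected path within $F$.

When $B$ is connected by bidirected edges, this is the usual notion. We will also apply it to disconnected sets. We rely on the following completeness theorem (Shpitser and Pearl, 2006; Huang and Valtorta, 2008; see Kivva et al., 2022, regarding positivity).

**(H)** If some district of $\mathcal G[\Lambda]$ has a hedge in $\mathcal G$, then $p(y\mid\mathrm{do}(x))$ is not identified.

## 3. The iterated district criterion

In this section, $\mathcal K$ is a minor with vertex set $S$, and $B\subseteq S\setminus X$ is nonempty.

**Definition 2.** $B$ is *shielded* in $\mathcal K$ if, whenever $v\notin B$ has a sibling in $B$, every directed path from $v$ to $B$ contains a treatment (possibly $v$ itself).

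A union of districts of $\mathcal G[\Lambda]$ is shielded in every induced subgraph of $\mathcal G$ that contains it. Indeed, such a $v$ lies outside $\Lambda$, and a directed path can enter $\Lambda$ only from $X$.

**Definition 3.** An *elimination sequence* for $B$ consists of sets $S=H_0\supseteq\dots\supseteq H_m$ and sets $B\subseteq T_j\subseteq H_j$ for $j<m$, with the following property. Each vertex of $H_j\setminus H_{j+1}$ belongs to a district of $\mathcal K[H_j](T_j)$ that does not meet $B$. The sequence is *successful* if no treatment is an ancestor of $B$ in $\mathcal K[H_m]$.

Each step applies the test in the district criterion of Guo and Zhao (2023). What differs is that a separated vertex is then deleted and the test is repeated.

**Algorithm 1: Expand$(\mathcal K,B)$.** Set $H=S$ and repeat the following.

1. If no treatment is an ancestor of $B$ in $\mathcal K[H]$, return the sets $H$ and $T$ produced so far.
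2. Set $T=B$. For each treatment $x$ that is an ancestor of $B$ in $\mathcal K[H]$, add to $T$ the vertices of one directed path from $x$ to $B$ in $\mathcal K[H]$.
3. While two non-siblings $a,b\in T$ satisfy $\mathrm{arc}(a,b;H\setminus T)$, add the interior of such an arc to $T$.
4. Let $R$ be the set of vertices of $T\setminus B$ not joined to $B$ by a bidirected path within $T$. If $R=\emptyset$, return $T$ as a hedge. Otherwise replace $H$ by $H\setminus R$.

**Theorem 1 (Iterated district criterion).** *A shielded set has no hedge if and only if it has a successful elimination sequence. Expand returns a hedge or a successful sequence after $O(n^3)$ questions (C) and (M).*

*Proof.* Let $F$ be a hedge, and take any elimination sequence. We show by induction that $F\subseteq H_j$ for all $j$.

Suppose $F\subseteq H_j$. Every $v\in F\setminus B$ has a directed path to $B$ within $F$. Fix one, and let $t(v)$ be its first vertex in $T_j$. For $v\in B$, put $t(v)=v$. If $v\leftrightarrow v'$ in $F$ and $t(v)\ne t(v')$, then
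$$t(v)\leftarrow\cdots\leftarrow v\leftrightarrow v'\to\cdots\to t(v')$$
is a walk without colliders whose interior lies in $H_j\setminus T_j$. By (G1), $t(v)$ and $t(v')$ are siblings in $\mathcal K[H_j](T_j)$. The map $t$ fixes $F\cap T_j$. Hence every vertex of $F\cap T_j$ lies in a district of this graph that meets $B$, and so $F\subseteq H_{j+1}$.

Some vertex of $F\setminus B$ has a sibling in $B$. Since $B$ is shielded, its directed path to $B$ within $F\subseteq H_m$ contains a treatment. The sequence is therefore not successful.

Now consider Expand. Each vertex added to $T$ has a child in $T$, and Step 2 adds at least one vertex. So $T$ is a hedge if $R=\emptyset$. After Step 3, the graphs $\mathcal K[H](T)$ and $\mathcal K[T]$ have the same bidirected edges, so deleting $R$ is a valid elimination step. Thus Expand returns a hedge or a successful sequence within $n$ rounds. This also proves the remaining implication.

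In one round, at most $2n$ paths are added, each at a cost of $O(n)$ questions. Each pair receives at most one negative answer in Step 3, because $H\setminus T$ only shrinks. A round therefore takes $O(n^2)$ questions. ∎

Suppose Expand returns a successful sequence, and let $S^*=B\cup\bigcup_jT_j$. Every vertex of $S^*\setminus B$ is an ancestor of $B$. By the first round, $S^*$ contains every treatment that is an ancestor of $B$.

**Lemma 2.** *If $B$ is shielded in $\mathcal K$ and $S^*\cup\mathrm{pa}(B)\subseteq S'\subseteq S$, then $B$ is shielded and has no hedge in $\mathcal K(S')$.*

*Proof.* Let $v\notin B$ be a sibling of $b\in B$ in $\mathcal K(S')$. No parent of $b$ is marginalized, so the underlying arc in $\mathcal K$ has the form $b\leftrightarrow u\to\cdots\to v$, possibly with $u=v$.

Take a directed path from $v$ to $B$ in $\mathcal K(S')$. Lift it to $\mathcal K$ and prepend $u\to\cdots\to v$. This adds only vertices outside $S'$. The resulting path contains a treatment. That treatment is an ancestor of $B$, so it lies in $S'$ and hence on the original path. Thus $B$ is shielded in $\mathcal K(S')$.

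All eliminated vertices lie in $S'$, so $\mathcal K(S')[H_j\cap S']=\mathcal K[H_j](H_j\cap S')$. Consequently, the sets $H_j\cap S'$ and $T_j$ form a successful elimination sequence in $\mathcal K(S')$. Theorem 1 now excludes a hedge. ∎

## 4. Factors without a topological order

Some factors cannot be recovered from confounding arcs. The graphs $a\to b$ and $b\to a$ have no arcs, and $Q[\{a\}]$ is $p(a)$ in the first but $p(a\mid b)$ in the second. The product $Q[\{a,b\}]$ is nevertheless the same in both.

The next lemma groups vertices without siblings into *blocks* within which the order does not matter. Part (ii) ensures that this grouping creates no new obstruction to identification.

**Lemma 3.** *Let $\Lambda$ and $X$ be any vertex sets of an ADMG with $\mathrm{pa}(\Lambda)\subseteq\Lambda\cup X$. Let $N$ be the set of vertices of $\Lambda$ with no sibling in $\Lambda$. Using $O(n^2(|N|+1))$ questions (C) and (M), one can partition $N$ into blocks $B$ and find sets $M_B$ such that:*

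*(i) $M_B$ contains $\mathrm{pa}(B)\setminus B$ but no member or descendant of $B$;*

*(ii) if $|B|>1$, then $B\cap X=\emptyset$, and there is $c\in B$ such that every hedge for $B$ contains a hedge for $\{c\}$.*

The proof is in Appendix A.

**Theorem 2 (District factors).** *For any ADMG, $O(n^3)$ questions (C) yield a formula for $Q[D]$ for every district $D$ with $|D|\ge2$. They also yield a formula for $Q[N]$, where $N$ is the set of all vertices without siblings.*

*Proof.* We use induction on the number of vertices, the empty graph being trivial.

*Case 1: $N\ne\emptyset$.* Apply Lemma 3 with $\Lambda=V$ and $X=\emptyset$. By Lemma 1 and (F1),
$$Q[N]=\prod_Bp(v_B\mid v_{M_B}).$$
Then $p/Q[N]$ is the distribution of the minor $\mathcal G[V\setminus N]$. This minor has the remaining districts of $\mathcal G$, with the same factors, so the induction hypothesis applies.

*Case 2: $N=\emptyset$.* Choose a sibling $v'$ of each vertex $v$. If $w$ is in a different district from $v$, then
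$$v\to w\iff\mathrm{arc}(v',w;\{v\}).$$
We thus learn all directed edges between districts. By acyclicity, we find a vertex $v$ with no child outside its own district $D_0$. It may have children inside $D_0$.

Marginalizing $v$ creates bidirected edges only within $D_0$. Hence every district $D\ne D_0$ remains a district of $\mathcal G(V\setminus\{v\})$, and it has at least two vertices. Its factor there is $\sum_vQ[D\cup\{v\}]=Q[D]$ by (F3). Induction gives formulas for all these factors, and then
$$Q[D_0]=p\Big/\prod_{D\ne D_0}Q[D].$$

Each step removes $\max(|N|,1)$ vertices and uses $O(n^2)$ questions per removed vertex. ∎

## 5. The identification procedure

### 5.1. Computing the factor of a block

Apply Lemma 3 to the sets $\Lambda$ and $X$ of Section 2. We also call each district of $\mathcal G[\Lambda]$ with at least two vertices a block. The blocks partition $\Lambda$, and by (1) and (F1),
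$$p(y\mid\mathrm{do}(x))=\sum_{\Lambda\setminus Y}\ \prod_{\text{blocks }B}Q[B].\tag{2}$$

To compute $Q[B]$, we must avoid marginalizing a parent of $B$, although we do not know the parents. We therefore retain a set $P$ of possible parents, and show that retaining it cannot stall the computation.

**Algorithm 2: Reduce$(\mathcal K,B)$.** Maintain a minor $\mathcal K$ on a vertex set $S$, together with a formula for $p_{\mathcal K}$. While $S\ne B$, let $D$ be the union of the districts of $\mathcal K$ that meet $B$, and perform one of the following steps.

1. If $D\ne S$, replace $\mathcal K$ by $\mathcal K[D]$ and $p_{\mathcal K}$ by $Q_{\mathcal K}[D]$.
2. If $D=S$, obtain $S^*$ from Expand$(\mathcal K,B)$. Let $P$ be the set of $v\in S\setminus B$ that have no sibling in $B$ and for which there is $b\in B$ such that $\mathrm{arc}(a,b;\{v\})$ holds in $\mathcal K$ for every sibling $a$ of $v$. Marginalize $\mathcal K$ and $p_{\mathcal K}$ onto $S^*\cup P$.

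When $S=B$, return $p_{\mathcal K}$.

**Lemma 4.** *Suppose a block $B$ is disjoint from $Z$ and has no hedge in $\mathcal G[V\setminus Z]$. Started from this graph, Reduce returns a formula for $Q[B]$ in terms of $Q[V\setminus Z]$, after $O(n^4)$ questions.*

*Proof.* We maintain two invariants:

- (a) $B$ is shielded and has no hedge in $\mathcal K$.
- (b) No parent of $B$ in $\mathcal G$ has been marginalized.

Both hold initially. By (b), the parents of $B$ in $\mathcal K$ are its parents in $\mathcal G$ that lie in $S$.

*Step 1 can be carried out.* Deletion preserves both invariants, so we need only a formula for $Q_{\mathcal K}[D]$. Let $N'$ be the set of vertices without siblings in $\mathcal K$. Then $D$ is the union of $B\cap N'$ and some districts with at least two vertices. Theorem 2 gives the factors of these districts, and it gives $Q_{\mathcal K}[N']$.

If $B\cap N'\neq\emptyset$, then $B$ comes from Lemma 3. Apply Lemma 1 in $\mathcal K[N']$, whose distribution is $Q_{\mathcal K}[N']$, with conditioning set $M_B\cap N'$. This gives $Q_{\mathcal K}[B\cap N']$. Multiplying the factors gives $Q_{\mathcal K}[D]$.

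*Step 2 preserves the invariants.* By (a) and Theorem 1, Expand returns a successful sequence. Let $v\in S\setminus B$ be a parent of $b\in B$. If $v$ is a treatment, then $v\in S^*$. Otherwise, shielding implies that $v$ has no sibling in $B$. The arcs $a\leftrightarrow v\to b$ then show that $v\in P$. Thus (b) is preserved, and Lemma 2 gives (a).

*Step 2 removes a vertex.* Suppose instead that $S^*\cup P=S$. Let $F$ consist of $B$ and its ancestors in $\mathcal K$. Then $S^*\subseteq F$, so $S\setminus F\subseteq P$.

A vertex $v\in S\setminus F$ is neither a parent nor a sibling of any $b\in B$. The arcs witnessing $v\in P$ therefore do not pass through $v$. Hence every sibling of $v$ has a sibling in $B$.

Since $D=S$, each vertex of $F\setminus B$ has a bidirected path to $B$. If this path leaves $F$, the vertex just before its first exit has a sibling in $B$. The path can thus be chosen within $F$. Moreover, some vertex outside $B$ has a sibling in $B$. This vertex is not in $P$, so it lies in $F$, and $F\neq B$. Therefore $F$ is a hedge, contradicting (a).

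The algorithm thus reaches $S=B$ in fewer than $n$ steps, each using $O(n^3)$ questions. If $L$ is the set of marginalized vertices, the output is $\sum_LQ[B\cup L]$. By (b) and (F3), this equals $Q[B]$. ∎

### 5.2. Soundness and completeness

**Algorithm 3: Identify$(X,Y)$.**

1. Find $\Lambda$ using (O), and the districts of $\mathcal G[\Lambda]$ using (C).
2. Run Expand$(\mathcal G,C)$ for each such district $C$. If a hedge is returned, report "not identified" and stop.
3. Let $S^\circ$ be the union of $\Lambda$, $X$ and the resulting sets $S^*$. Replace $\mathcal G$ by $\mathcal G(S^\circ)$.
4. Form the blocks, run Reduce$(\mathcal G,B)$ for each block $B$, and return (2).

**Theorem 3 (Soundness and completeness).** *Let $\mathcal G$ be any ADMG on $n$ vertices, and let $X$ and $Y\neq\emptyset$ be disjoint vertex sets. Identify runs in polynomial time and asks $O(n^5)$ questions (C), (M) and (O). It returns a formula if and only if $p(y\mid\mathrm{do}(x))$ is identified in $\mathcal G$.*

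*Moreover, let $\mathcal G'$ be any ADMG on $V$ that is consistent with the answers received.*

1. *If a formula is returned, it equals $p(y\mid\mathrm{do}(x))$ in every causal model for $\mathcal G'$.*
2. *Otherwise, the effect is not identified in $\mathcal G'$.*

*Proof.* If Step 2 finds a hedge, the effect is not identified, by Theorem 1 and (H).

Suppose it finds none. Since $S^\circ\supseteq\Lambda\cup X\supseteq\mathrm{pa}(\Lambda)$, Step 3 changes neither $\Lambda$ nor $\mathcal G[\Lambda]$. By Lemma 2, no district of $\mathcal G[\Lambda]$ has a hedge in $\mathcal G(S^\circ)$. By Lemma 3(ii), no block has one either. Lemma 4 with $Z=\emptyset$ gives every factor in (2), so the formula is correct in every model for $\mathcal G$.

There are at most $n$ districts and $n$ blocks, which gives the bound on questions. The remaining work consists of polynomially many set operations, graph searches and additions to the formula.

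Finally, break all ties by a fixed labeling of $V$. The run then depends only on the answers, so it is also the run on $\mathcal G'$. The argument above therefore applies to $\mathcal G'$. ∎

**Corollary 1.** *Suppose $X$ and $Y$ are single variables, $X\to Y$, and no covariate is a descendant of $X$. Then the confounding arcs, through the relation $\mathrm{arc}$, and the set $\Lambda$ determine whether the effect is identified. If it is, they determine an identifying formula.*

*Proof.* The answers to all questions (M) are known in advance. ∎

*Remark 1.* Steps 1–3 are a procedure for study design, since only $S^\circ$ has to be measured. They need no list of $V$ in advance if the user can list $\Lambda$ and name, in any order, the observed variables on a path. Apart from questions about siblings, Expand only asks for paths that avoid variables already named.

### 5.3. Combining observational and experimental data

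Suppose $Q[V\setminus Z]$ is available for each $Z$ in a list $\mathcal Z$. The choice $Z=\emptyset$ represents observational data. Let $X^+=X\cup\bigcup_{Z\in\mathcal Z}Z$, and allow (M) for every variable in $X^+$.

**Theorem 4.** *With these questions, identifiability from the given distributions can be decided, and a formula found if one exists, in time polynomial in $n$ and $|\mathcal Z|$. The conclusion holds in every ADMG consistent with the answers.*

*Proof.* Form the blocks using $X^+$ in Lemma 3. For each block $B$ and each $Z\in\mathcal Z$ disjoint from $B$, run Expand in $\mathcal G[V\setminus Z]$. If every block is free of hedges for some such $Z$, then Lemma 4 and (2) give a formula.

Otherwise, Lemma 3(ii) yields a district $C$ of $\mathcal G[\Lambda]$ such that, for every $Z\in\mathcal Z$, either $C$ meets $Z$ or $C$ has a hedge in $\mathcal G[V\setminus Z]$. This condition implies that the effect is not identified from the given distributions (Lee, Correa and Bareinboim, 2019; Kivva et al., 2022). The last claim follows as in Theorem 3. ∎

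### 5.4. Which questions are needed

**Proposition 1.** *For each of (C), (M) and (O), there are two graphs that agree on all questions of the other two kinds, such that the effect is identified in exactly one of them.*

*Proof.* For (C), take $X\to Y$ with and without $X\leftrightarrow Y$.

For (M), take the graph with $X\to W\to Y$ and $X\leftrightarrow Y$, with and without $X\to Y$. In both, the only non-siblings joined by an arc are $W$ and $Y$, and the interior is $\{X\}$. In these first two pairs, the extra edge makes $\{X,Y\}$ a hedge for $\{Y\}$, and there is no hedge without it.

For (O), start from $X\leftrightarrow W\leftrightarrow Y$, $W\to Z$ and $X\to Y$, and add either $Z\to X$ or $Z\to Y$. In both graphs, the minimal interior is $\{W\}$ for the pairs $(Z,X)$ and $(Z,Y)$, and $\{W,Z\}$ for $(X,Y)$. No arc joins $W$ and $Z$. In the first graph, $\Lambda=\{Y\}$ has no hedge. In the second, $\{X,W,Y\}$ is a hedge for the district $\{W,Y\}$ of $\mathcal G[\Lambda]$. ∎

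The user's workload can be lowered by inferring answers from earlier ones.

**Theorem 5.** *The answers to all questions (C) and (M) can be determined from $O(n^3)$ adaptively chosen ones, and this order is optimal in the worst case. Hence Identify can be run with $O(n^3)$ questions to the user.*

The proof is in Appendix B. We do not claim polynomial running time for this version.

## 6. Example

Let $\mathcal G_0$ have the edges
$$W_i\to Z_i\to X,\qquad X\leftrightarrow W_i\leftrightarrow Y\quad(i=1,2),\qquad W_1\leftrightarrow W_2,\qquad X\to Y.$$
Form $\mathcal G_1$ by adding $Z_1\to W_2$ to $\mathcal G_0$, and $\mathcal G_2$ by adding $Z_2\to W_1$ to $\mathcal G_0$. None of these graphs has a sufficient adjustment set, because blocking $X\leftarrow Z_1\leftarrow W_1\leftrightarrow Y$ opens $X\leftrightarrow W_1\leftrightarrow Y$.

The three graphs agree on every question. This is clear for (M) and (O). An arc of $\mathcal G_1$ that uses $Z_1\to W_2$ contains either $X\leftarrow Z_1\to W_2$ or $t\leftrightarrow W_1\to Z_1\to W_2$ with $t\in\{X,Y\}$. This segment can be replaced by the bidirected edge between its ends. The argument for $\mathcal G_2$ is symmetric.

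The union of $\mathcal G_1$ and $\mathcal G_2$ contains the cycle $W_1\to Z_1\to W_2\to Z_2\to W_1$. Guessing an order is not safe. The order of $\mathcal G_1$ gives $p(z_2\mid w_1,z_1,w_2)$ as the factor of $Z_2$, which in $\mathcal G_2$ conditions on descendants of $Z_2$.

Identify proceeds as follows.

1. It finds $\Lambda=\{Y\}$ and starts from $T=\{X,Y\}$. Expansion brings in $\{W_1,Z_1\}$ and $\{W_2,Z_2\}$. The vertices $Z_1$ and $Z_2$ have no siblings and are eliminated.
2. The second round starts again from $\{X,Y\}$. No arc between $X$ and $Y$ avoids $\{Z_1,Z_2\}$, so $X$ is eliminated. The effect is identified.
3. In Reduce, Theorem 2 gives $Q[\{Z_1,Z_2\}]=p(z_1\mid w_1)\,p(z_2\mid w_2)$. Deleting these two vertices leaves
$$q=\frac{p(w_1,w_2,z_1,z_2,x,y)}{p(z_1\mid w_1)\,p(z_2\mid w_2)}.$$
4. Reduce marginalizes $W_1$ and $W_2$ and then deletes $X$. The result is
$$p(y\mid\mathrm{do}(x))=\frac{\sum_{w_1,w_2}q}{\sum_{w_1,w_2,y}q},$$
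which holds in all three graphs and for all values $z_1,z_2$.

## 7. Discussion

Causal relations among covariates need not be elicited for adjustment. Theorem 3 shows that the same is true for every identifiable effect, including effects of time-varying treatments and effects whose formulas involve nested ratios.

Several limitations remain. We assume finite state spaces, positivity and correct answers. The formula remains valid if the user answers according to some ADMG containing the true one, but arbitrary errors are not covered. The procedure returns one formula, which need not be statistically efficient or have the form of an adjustment.

The gain lies in the kind of knowledge required. Our worst-case bounds exceed the $O(n^2)$ questions needed to elicit a graph from a user who knows every edge. The lower bound in Theorem 5 concerns determining all the answers, and we do not know whether $O(n^2)$ questions (C), (M) and (O) suffice for identification.

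## Appendix A. Proof of Lemma 3

First find all siblings, and hence $N$. Call $u\in N\setminus X$ *plain* if its children in $\Lambda$ are pairwise siblings, and let $\Phi$ be the set of plain vertices. For $u\in N$ and non-siblings $a,b\in\Lambda\setminus\{u\}$, the relation $\mathrm{arc}(a,b;\{u\})$ holds exactly when $a$ and $b$ are both children of $u$. Thus $O(n^2|N|)$ questions determine $\Phi$. By definition:

**(A1)** A plain vertex with a child in $N$ has no other child in $\Lambda$ and no sibling in $\Lambda$.

### A.1. Profiles

For $c\in N$ and $I\subseteq\Phi\setminus\{c\}$, define
$$A(c;I)=\{a\notin\Lambda:\mathrm{arc}(a,c;I)\},\qquad E(c;I)=\{w\notin\Phi\cup\{c\}:\mathrm{dir}(w,c;I)\}.$$
The *profile* $\rho(c;I)$ is the disjoint union of these sets, so a vertex in both is counted twice. We omit $I$ when $I=\Phi\setminus\{c\}$. Note that $E(c;I)\subseteq\Lambda\cup X$.

We claim that membership in a profile can be decided with at most two questions. This is immediate for $A(c;I)$, and for $w\in X$.

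Let $w\in\Lambda\setminus(\Phi\cup X\cup\{c\})$. We already know either one sibling of $w$ in $\Lambda$ or two children of $w$ in $\Lambda$. Call these its *handles*. We show that
$$\mathrm{dir}(w,c;I)\iff\mathrm{arc}\big(a,c;(I\cup\{w\})\setminus\{a\}\big)\text{ for some handle }a\ne c.\tag{3}$$

For the forward direction, take a shortest directed path from $w$ to $c$ with interior in $I$. A sibling handle is outside $N$, so it is not on this path. At most one child of $w$ is on the path, because the path is shortest. In either case, some handle extends the path to the required arc.

Conversely, an arc as in (3) lies in $\Lambda$, so its edge at $c$ is directed. Consider its maximal directed segment ending at $c$. If this segment missed $w$, its first vertex would be plain and have a child in $N$. That vertex would also have a sibling or a second child on the arc, contradicting (A1). So the segment contains $w$, which proves (3).

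Similarly, (A1) shows that the interior of an arc witnessing $a\in A(c;I)$ is either empty or forms a directed path into $c$. Thus every element of $\rho(c;I)$ has a witnessing path whose interior has this form. Appending an edge to such a witness gives:

**(A2)** If $u\in\Phi$, $c\in N$ and $u\to c$, then $\rho(u)\subseteq\rho(c)$.

We also have:

**(A3)** If $c\in N$, $u\in\Phi$ and $E(u)\subseteq E(c)$, then every directed path from $c$ to $u$ lies entirely in $\Phi$.

Indeed, otherwise the last vertex on the path outside $\Phi$ would belong to $E(u)\subseteq E(c)$. It would be an ancestor of $c$, contradicting acyclicity.

### A.2. Construction of the blocks

Each $c\in N\setminus\Phi$ forms a block by itself, with
$$M_{\{c\}}=E(c)\cup\{u\in\Phi:\rho(u)\subseteq\rho(c)\}.$$
This set contains the parents of $c$ by (A2). It contains no descendant of $c$, by (A3) and because $E(c)$ consists of ancestors of $c$.

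Next, partition $\Phi$ according to $\rho(\cdot)$. Let $\Gamma$ be a class, with common profile $r$ and common second component $E$. Put
$$M_\Gamma=E\cup\{u\in\Phi:\rho(u)\subsetneq r\}.$$
By (A2), this set contains $\mathrm{pa}(\Gamma)\setminus\Gamma$. Each vertex of $E$ is an ancestor of every member of $\Gamma$. Together with (A2) and (A3), this shows that $M_\Gamma$ contains no descendant of $\Gamma$. Properties (A2) and (A3) also show that directed paths between members of $\Gamma$ stay in $\Gamma$. There are two cases.

*Case 1: $\rho(c;\emptyset)=r$ for some $c\in\Gamma$.* We make $\Gamma$ a block. It satisfies (i) and is disjoint from $X$.

To complete (ii), let $L=\{u\in\Phi:\rho(u)\subseteq r\}$, which contains $\Gamma$. Because $r=\rho(c;\emptyset)$, every sibling of a vertex in $L$ is a sibling of $c$. For the same reason, and by (A2), every parent of a vertex in $L$ is in $L$ or is a parent of $c$.

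Given a hedge $F$ for $\Gamma$, put $F'=(F\setminus L)\cup\{c\}$, and consider $v\in F\setminus L$. It has a child in $F$. If that child is in $L$, then $v\to c$, so in either case $v$ has a child in $F'$. A bidirected path from $v$ to $\Gamma$ within $F$ can be redirected to $c$ when it first enters $L$. Finally, $F$ contains a sibling of a vertex of $\Gamma$. This sibling is outside $\Lambda$, so $F'\ne\{c\}$. Hence $F'\subseteq F$ is a hedge for $\{c\}$.

*Case 2: $\rho(c;\emptyset)\ne r$ for every $c\in\Gamma$.* We determine all directed edges within $\Gamma$. Given distinct $u,c\in\Gamma$, choose $f\in r\setminus\rho(c;\emptyset)$. Find a minimal $I\subseteq\Phi\setminus\{u\}$ with $f\in\rho(u;I)$. Then $I$ is empty or forms a directed path into $u$.

If $c\in I$, acyclicity rules out $u\to c$. Otherwise,
$$u\to c\iff f\in\rho(c;I\cup\{u\}).$$
The forward direction follows by appending the edge. For the converse, since $f\notin\rho(c;\emptyset)$, a witness must end with an edge $z\to c$ for some $z\in I\cup\{u\}$. Each vertex of $I$ already has a child in $I\cup\{u\}$, so (A1) forces $z=u$.

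Now order $\Gamma$ topologically. Make each $c\in\Gamma$ a block, and let $M_{\{c\}}$ consist of $M_\Gamma$ and the predecessors of $c$ in $\Gamma$. Property (i) holds because directed paths between members of $\Gamma$ stay in $\Gamma$.

Computing the profiles and treating Case 2 take $O(n|N|^2)$ questions in total. ∎

## Appendix B. Proof of Theorem 5

Call a graph *consistent* if it agrees with the answers so far. Call a question *open* if two consistent graphs answer it differently.

### B.1. Upper bound

First ask $\mathrm{arc}(a,b;I)$ for all $a,b$ and all $|I|\le1$. Then repeatedly ask an open question $\mathrm{arc}(a,b;I)$ with $|I|$ as small as possible. Here $|I|\geq2$, and the answer for $a,b$ and any proper subset of $I$ is known to be no.

Call $u\in I$ an *end towards $b$* if $I\setminus\{u\}$ is a minimal set $J$ satisfying $\mathrm{arc}(a,u;J)$. Define an end towards $a$ symmetrically. These notions involve only smaller sets, so they are the same in all consistent graphs.

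In a consistent graph, the answer is yes exactly when some end has a directed edge to the corresponding endpoint. Sufficiency follows by appending that edge. For necessity, take an arc with interior $I$. Since $|I|\ge2$, we can remove a directed edge at one of its endpoints so that an arc remains. The interior of this shorter arc is minimal, since otherwise appending the edge would give an arc between $a$ and $b$ with interior smaller than $I$.

Take a consistent graph that answers yes. By symmetry, assume that it contains $u\to b$, where $u$ is an end towards $b$. We claim that no other vertex $u'\in I$ is an end.

Suppose $u'$ is an end towards $b$. In the chosen graph, an arc between $a$ and $u'$ with interior $I\setminus\{u'\}$ passes through $u$. Its portion from $a$ to $u$, followed by $u\to b$, is an arc with interior in $I\setminus\{u'\}$. This is a contradiction.

Suppose $u'$ is an end towards $a$. In any consistent graph, take an arc $\alpha$ between $a$ and $u$ with interior $I\setminus\{u\}$, and an arc $\beta$ between $b$ and $u'$ with interior $I\setminus\{u'\}$. Along $\alpha$, the vertex $u'$ has a directed path to $a$ or to $u$. Along $\beta$, the vertex $u$ has a directed path to $b$ or to $u'$. By acyclicity, either the first path ends at $a$ or the second ends at $b$. Append it to $\beta$ or to $\alpha$, respectively. Then (G1) gives $\mathrm{arc}(a,b;I)$ in every consistent graph, so the question was not open. This proves the claim.

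The answer is therefore the same function of the pair $(\mathbf 1\{u\to a\},\mathbf 1\{u\to b\})$ in all consistent graphs. Asking it excludes at least one previously possible value of this pair. That can happen at most three times for each triple $(u,a,b)$, so $O(n^3)$ questions are asked.

For (M), likewise ask an open question $\mathrm{dir}(x,b;I)$ with $|I|$ as small as possible. If $I=\emptyset$, it settles the edge $x\to b$. Otherwise, any consistent graph that answers yes has a directed path with interior exactly $I$. Its last interior vertex is the unique $u\in I$ for which $I\setminus\{u\}$ is a minimal set $J$ satisfying $\mathrm{dir}(x,u;J)$. This vertex does not depend on the graph, so the question settles the edge $u\to b$. Hence at most $n^2$ such questions are asked.

### B.2. Lower bound

Take one isolated treatment, one isolated outcome, and two disjoint sets $U$ and $W$ of $k$ vertices each. Include both $u\to a$ and $u\leftrightarrow a$ for all $u\in U$ and $a\in W$, and no other edges.

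For distinct $a,b\in W$, removing $u\to a$ and $u\to b$ changes exactly the answers to $\mathrm{arc}(a,b;I)$ with $I\cap U=\{u\}$. Each question thus excludes at most one of these $k\binom k2$ alternatives, and all of them must be excluded. ∎
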